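# A Short Proof of Thresholding Under Truncated Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider least-squares estimation of a signal whose differences are penalized by a truncated quadratic potential. Nikolova proved that, at a global minimizer, the magnitude of each observable difference avoids an explicit interval that does not depend on the data. We give a short proof of this theorem, with its constants and its strict inequalities. The potential is symmetric in the magnitude of a difference and the truncation point. Because of this symmetry, the objective function along a suitable half-line is an affine function plus a single square, and the two thresholds are the zeros of that square. No candidate minimizers have to be calculated. The argument also applies to arbitrary difference operators, and it yields the widest possible interval when these are linearly independent.**

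***Index Terms*—Edge detection, global minimizers, nonconvex regularization, thresholding, truncated quadratic potential, weak string.**

## I. INTRODUCTION

We are concerned with recovering a piecewise smooth signal $x\in\mathbb R^n$ from noisy measurements $y\in\mathbb R^m$ of $Ax$, where $A\in\mathbb R^{m\times n}$. A classical estimate [1], [2] is a global minimizer $\hat x$ of

$$\mathcal E(x,y)=\|Ax-y\|^2+\sum_{k=1}^{n-1}\varphi(x_k-x_{k+1}).\tag{1}$$

Here $\varphi$ is the truncated quadratic potential with parameters $\alpha,\lambda>0$:

$$\varphi(s)=\min\{\lambda^2s^2,\alpha\}=\lambda^2\min\{s^2,\theta^2\},\qquad \theta:=\sqrt\alpha/\lambda.\tag{2}$$

The main theorem of Nikolova [3, Th. 3] explains why this estimate separates edges from smooth zones. For each observable position $k$, there is an interval around $\theta$ that $|\hat x_k-\hat x_{k+1}|$ never enters. A version for linearly independent difference operators appears in [4].

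We know of two approaches to such results. The first solves a scalar minimization problem. In [3], that problem is reached by changing variables, proving that $\mathcal E(\cdot,y)$ is smooth near its minimizers, and eliminating one unknown from the normal equations. One candidate is then calculated on each branch of $\varphi$, and their energies are compared. The explicit scalar solution also underlies the algorithms in [5] and [6], and the segmentation property of global minimizers obtained in [5]. The second approach shows that global minimizers lie where the penalty touches its quadratic envelope; see [7] for the $\ell_0$ penalty and [8, Th. 5.3] for general penalties. To obtain thresholds in this way, one still has to calculate the envelope.

Our proof needs neither the scalar solution nor the envelope. It rests on the symmetry of (2) in $|s|$ and $\theta$, which lets one square account for both branches of $\varphi$. Two of its ingredients are borrowed. The direction in which we perturb $\hat x$ is used in [3] to treat unobservable differences. The comparison of a point with the two contact points of a common tangent is Maxwell's construction from the theory of phase equilibria (see, e.g., [9]), and it is also the idea behind [7] and [8]. Our contribution is identity (8) below, which gives that tangent, both thresholds, and the equality case together.

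### A. Organization of the Paper

Section II states the theorem and compares our argument with the earlier ones. Section III treats general difference operators and determines exact thresholds, which are illustrated in Section IV. Section V concludes. The complete proof of the main theorem is Appendix A, which relies on no outside result. Appendix B proves the statements of Section III.

## II. INTERVALS THAT A GLOBAL MINIMIZER AVOIDS

Let $\mathbf 1\in\mathbb R^n$ be the vector of ones. Let $u_k\in\mathbb R^n$ be the step whose first $k$ entries are $0$ and whose other entries are $1$. Let $M$ be the orthogonal projector of $\mathbb R^m$ onto $(A\mathbf 1)^\perp$, and put

$$\xi_k:=\|MAu_k\|^2=u_k^TA^TMAu_k,\qquad \Gamma_k:=\sqrt{\frac{\xi_k}{\lambda^2+\xi_k}}.\tag{3}$$

These are the constants of [3]. The assumption $A\mathbf 1\ne0$ made there will not be needed.

**Theorem 1** (Nikolova): *Let $k\in\{1,\dots,n-1\}$, let $y\in\mathbb R^m$, and let $\hat x$ be a global minimizer of $\mathcal E(\cdot,y)$.*

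*a) If $MAu_k\neq0$, then $0<\Gamma_k<1$ and*

$$\text{either}\quad|\hat x_k-\hat x_{k+1}|\le\theta\Gamma_k\quad\text{or}\quad|\hat x_k-\hat x_{k+1}|\ge\theta/\Gamma_k.\tag{4}$$

*The inequalities are strict if the global minimizer is unique.*

*b) If $MAu_k=0$, then $\hat x_k=\hat x_{k+1}$.*

Part a), the observable case, is Theorem 3 of [3]. Part b) is Theorem 4 of [3]. Along a line on which only the $k$th difference varies, $\mathcal E(\cdot,y)$ is a quadratic polynomial plus $\varphi$. Part a) thus comes down to the following statement.

**Lemma 1:** *Let $f=q+\varphi$, where $q$ is a real quadratic polynomial with leading coefficient $\xi>0$, and put $\Gamma=\sqrt{\xi/(\lambda^2+\xi)}$. Suppose that a global minimizer $t$ of $f$ satisfies $\theta\Gamma\le|t|\le\theta/\Gamma$.*

*Then $|t|$ equals one of these two bounds, and $f$ has a second global minimizer.*

The proof is suggested by writing the two alternatives $|t|\le\theta\Gamma$ and $|t|\ge\theta/\Gamma$ as one inequality:

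$$\min\{|t|,\theta\}-\Gamma\max\{|t|,\theta\}\le0.$$

For $t\ge0$, the square of the left side is $f(t)$, up to a positive factor and an affine term.

*Example 1:* Take $\lambda^2=3$, $\theta=2$, and $q(s)=(s-z)^2$, so that $\Gamma=1/2$. For $s\ge0$,

$$f(s)=\big(2\min\{s,2\}-\max\{s,2\}\big)^2+(8-2z)s+z^2-4.$$

The square vanishes at $1$ and at $4$ and is positive between them. The datum $z$ enters only the affine part. Hence, for every $z$, each point of $]1,4[$ has a larger value than one of the endpoints. △

*Remark 1:* Working on a line removes the change of variables, the smoothness result, and the normal equations used in [3]. Doing only this, and keeping the scalar solution of [3], [5], [6], gives the shortest proof that we can assemble from earlier work. That proof still has four steps:

1. Minimize each of the two branches as a function of the data.
2. Evaluate the two minima.
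3. Solve for the data at which their order changes.
4. Convert this condition, branch by branch, into a bound on the minimizer.

The proof of Lemma 1 has none of these steps. Its only calculation is the expansion of one square, which does not involve the data. It never asks on which branch $t$ lies. △

## III. GENERAL DIFFERENCE OPERATORS AND EXACT THRESHOLDS

Explicit thresholds for an arbitrary family of nonzero vectors $g_1,\dots,g_r\in\mathbb R^n$ were left for later study in [3]. Such families include the differences between neighboring pixels of an image, which are linearly dependent. Lemma 1 covers this case as well. Consider

$$\mathcal E(x,y)=\|Ax-y\|^2+\sum_{j=1}^r\varphi(g_j^Tx),\tag{5}$$

and define

$$N_k(v):=\|Av\|^2+\lambda^2\sum_{j\ne k}(g_j^Tv)^2,\qquad \xi_k^*:=\min_{g_k^Tv=1}N_k(v),\qquad \Gamma_k^*:=\sqrt{\frac{\xi_k^*}{\lambda^2+\xi_k^*}}.\tag{6}$$

The minimum is attained, since this is a linear least-squares problem on an affine subspace.

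**Theorem 2:** *Let $y\in\mathbb R^m$, and let $\hat x$ be a global minimizer of (5).*

*a) If $\xi_k^*>0$, then either $|g_k^T\hat x|\le\theta\Gamma_k^*$ or $|g_k^T\hat x|\ge\theta/\Gamma_k^*$. The inequalities are strict if the global minimizer is unique.*

*b) If $\xi_k^*=0$, then $g_k^T\hat x=0$.*

*c) If $H:=A^TA+\lambda^2\sum_jg_jg_j^T$ is invertible, then*

$$(\Gamma_k^*)^2=1-\lambda^2g_k^TH^{-1}g_k.\tag{7}$$

In the language of regression [10], $\lambda^2g_k^TH^{-1}g_k$ is the leverage of the $k$th penalty term in the untruncated least-squares problem.

For the objective function (1), the direction $v$ used in Appendix A is admissible in (6) and has $N_k(v)=\xi_k$. Thus $\Gamma_k^*\le\Gamma_k$, and the interval excluded by Theorem 2 contains the one excluded by Theorem 1. The next statement shows that it cannot be enlarged further.

**Proposition 1:** *Suppose that $\xi_k^*>0$ and that $g_k$ is not a linear combination of the other $g_j$. Let $t\in\mathbb R$ satisfy $|t|\le\theta\Gamma_k^*$ or $|t|\ge\theta/\Gamma_k^*$.*

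*Then, for some $y\in\mathbb R^m$, the function (5) has a global minimizer $\hat x$ with $g_k^T\hat x=t$.*

The proof uses noise-free step data, which were studied for $A=I$ in [2]. When $g_k$ is a linear combination of the other vectors, we make no claim that the thresholds are optimal.

## IV. NUMERICAL ILLUSTRATION

Take $A=I$ in (1). Then $\xi_k=k(n-k)/n$, so at the middle of the signal the interval excluded by (4) shrinks to the point $\theta$ as $n\to\infty$.

The exact interval does not shrink in this way. Put $\rho=\lambda/(1+\lambda)$, and test (6) with $v_{k-i}=\rho^i/2$ and $v_{k+1+i}=-\rho^i/2$, for all $i\ge0$ for which these entries exist. Bounding the finite sums by geometric series gives, for all $n$ and $k$,

$$\xi_k^*\le\frac{1+\lambda^2(1-\rho)^2}{2(1-\rho^2)}=\frac{1+2\lambda+2\lambda^2}{2(1+2\lambda)}\le\frac{1+\lambda}2.$$

For $n=128$, $k=64$, and $(\alpha,\lambda)=(1,10)$, the thresholds in (4) are approximately $0.049$ and $0.203$. Theorem 2 excludes every magnitude from $0.023$ to $0.437$.

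## V. CONCLUSION

The thresholding theorem of [3] follows from completing one square in the smaller and the larger of $|s|$ and $\theta$. The data affect only the affine remainder, which is why the thresholds do not depend on them. Exchanging $|s|$ and $\theta$ exchanges the two alternatives, which is why the thresholds have product $\theta^2$. Optimizing the direction of the perturbation gives the exact thresholds for linearly independent difference operators.

## APPENDIX A
## PROOFS FOR SECTION II

### A. Proof of Lemma 1

Since $\varphi$ is even, we may replace $q(s)$ by $q(-s)$ if necessary and assume $t>0$. For $s\ge0$, put

$$s_-:=\min\{s,\theta\},\qquad s_+:=\max\{s,\theta\},\qquad w(s):=s_--\Gamma s_+.$$

The zeros of $w$ are $\theta\Gamma$ and $\theta/\Gamma$. Write $\kappa:=\lambda^2+\xi$, so that $\kappa\Gamma^2=\xi$. Then

$$\begin{aligned}\kappa\,w(s)^2&=\lambda^2s_-^2+\xi\,(s_-^2+s_+^2)-2\kappa\Gamma\,s_-s_+\\&=\varphi(s)+\xi\,(s^2+\theta^2)-2\kappa\Gamma\,s\theta.\end{aligned}\tag{8}$$

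Hence $f=L+\kappa w^2$ on $[0,\infty[$, with $L$ affine.

Since $t$ lies between the zeros of $w$, one of these zeros, say $e$, satisfies $L(e)\le L(t)$. Then $f(e)=L(e)\le f(t)$, so $e$ minimizes $f$. The function $w$ is affine near $e$ and vanishes at $e$, so $0=f'(e)=L'(e)$. Thus $L$ is constant, and the minimizers of $f$ on $[0,\infty[$ are exactly the two zeros of $w$. One of them is $t$, and the other is a second global minimizer. ∎

### B. Proof of Theorem 1

By the definition of $M$, we have $MAu_k=Au_k-cA\mathbf 1$ for some real $c$. The vector $v:=c\mathbf 1-u_k$ has $v_k-v_{k+1}=1$, its other differences vanish, and $\|Av\|^2=\xi_k$. Put $t:=\hat x_k-\hat x_{k+1}$. Then

$$f(s):=\mathcal E\big(\hat x+(s-t)v,\,y\big)=q(s)+\varphi(s),$$

where $q(s)=\|A\hat x-y+(s-t)Av\|^2+\text{const}$. The point $t$ minimizes $f$, and distinct global minimizers of $f$ give distinct global minimizers of $\mathcal E(\cdot,y)$.

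If $MAu_k\ne0$, then $q$ has leading coefficient $\xi_k>0$, and a) follows from Lemma 1. If $MAu_k=0$, then $Av=0$ and $q$ is constant. So $t$ minimizes $\varphi$, which gives $t=0$. ∎

## APPENDIX B
## PROOFS FOR SECTION III

### A. Proof of Theorem 2

Let $v$ attain the minimum in (6). Put $t_j:=g_j^T\hat x$ and $x(s):=\hat x+(s-t_k)v$, so that $g_k^Tx(s)=s$. For $j\ne k$, we bound $\varphi$ from above by a parabola, as in half-quadratic regularization [11]:

$$\psi_j(z):=\begin{cases}\lambda^2z^2,&\text{if }|t_j|\le\theta,\\ \alpha+\lambda^2(z-t_j)^2,&\text{if }|t_j|>\theta.\end{cases}$$

Then $\psi_j\ge\varphi$, with equality at $t_j$. The polynomial

$$q(s):=\|Ax(s)-y\|^2+\sum_{j\ne k}\psi_j\big(g_j^Tx(s)\big)$$

has degree at most two, and its coefficient of $s^2$ is $N_k(v)=\xi_k^*$. The function $f:=q+\varphi$ satisfies

$$f(s)\ge\mathcal E(x(s),y)\ge\mathcal E(\hat x,y)=f(t_k).$$

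So $t_k$ minimizes $f$, and every global minimizer $s$ of $f$ gives a global minimizer $x(s)$ of $\mathcal E(\cdot,y)$. Lemma 1 now yields a).

If $\xi_k^*=0$, then $Av=0$ and $g_j^Tv=0$ for all $j\ne k$. Hence $q$ is constant and $t_k=0$, which is b).

For c), note that $\lambda^2+\xi_k^*$ is the minimum of $z^THz$ subject to $g_k^Tz=1$. For such $z$, the Cauchy–Schwarz inequality gives $1\le(g_k^TH^{-1}g_k)(z^THz)$, with equality when $z$ is a multiple of $H^{-1}g_k$. Therefore $\lambda^2+\xi_k^*=1/(g_k^TH^{-1}g_k)$, and (7) follows. ∎

### B. Proof of Proposition 1

Write $\xi=\xi_k^*$ and $\Gamma=\Gamma_k^*$, and let $v$ attain the minimum in (6). By the assumption on $g_k$, there is a vector $u$ with $g_k^Tu=1$ and $g_j^Tu=0$ for all $j\ne k$. For $h\in\mathbb R$, take $y=hAu$. The untruncated objective function is then

$$Q(x):=\|Ax-y\|^2+\lambda^2\sum_j(g_j^Tx)^2=N_k(x-hu)+\lambda^2(g_k^Tx)^2.$$

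At any $x$, either no term of (5) is truncated or some term equals $\alpha$. Hence

$$\min\{Q(x),\alpha\}\le\mathcal E(x,y)\le Q(x).\tag{9}$$

By homogeneity, $N_k(z)\ge\xi(g_k^Tz)^2$ for every $z$, with equality for multiples of $v$. With $s=g_k^Tx$, this gives

$$Q(x)\ge\xi(s-h)^2+\lambda^2s^2=(\lambda^2+\xi)(s-\Gamma^2h)^2+\lambda^2\Gamma^2h^2.$$

Thus $\min Q=\lambda^2\Gamma^2h^2$. It is attained at $x^0:=hu+(\Gamma^2-1)hv$, and $g_k^Tx^0=\Gamma^2h$.

If $|t|\le\theta\Gamma$, choose $h=t/\Gamma^2$. Then $\min Q\le\alpha$, so (9) shows that $x^0$ is a global minimizer, and $g_k^Tx^0=t$.

If $|t|\ge\theta/\Gamma$, choose $h=t$. Then $\min Q\ge\alpha$, so (9) gives $\mathcal E(\cdot,y)\ge\alpha=\mathcal E(tu,y)$. Hence $tu$ is a global minimizer, and $g_k^T(tu)=t$. ∎
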